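# SUBGRADIENT METHODS THAT ATTAIN THE RATE OF THE BEST EUCLIDEAN NORM FOR QUASICONVEX PROBLEMS WITH A SHARP MINIMUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the problem
$$f(x)\to\min_{x\in Q},\tag{1}$$
where $Q\subset\mathbb R^n$ is closed and convex, the solution set $X_*$ is nonempty and closed, and the optimal value $f^*$ is known. Put $F=f-f^*$. An oracle call at $x\in Q$ returns $F(x)$ and, if $F(x)>0$, a nonzero vector $g(x)$, which is a subgradient or a normal to the sublevel set.

The principal result of Stonyakin, Ablaev and Baran [1, Theorem 4.3] assumes that
$$\alpha\operatorname{dist}(x,X_*)\le F(x)\le M\Big\langle \frac{g(x)}{\|g(x)\|_2},\,x-w\Big\rangle\qquad(x\in Q\setminus X_*,\ w\in X_*).$$
It states that a projected step of length $F(x)/M$ multiplies the squared distance to $X_*$ by at most $1-\alpha^2/M^2$. The left inequality is the sharp minimum condition. The right one is the form in which quasiconvexity is used. It holds, for example, if $f$ is quasiconvex and $M$-Lipschitz on $\mathbb R^n$.

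The ratio $M/\alpha$ depends on the norm, and a linear change of variables can make it arbitrarily large. For $A\succ0$ write $\|x\|_A=\langle Ax,x\rangle^{1/2}$. Call a pair $(A,\kappa)$ with $\kappa\ge1$ *admissible* if
$$F(x)\,\|g(x)\|_{A^{-1}}\le\langle g(x),x-w\rangle,\qquad \operatorname{dist}_A(x,X_*)\le\kappa F(x)\qquad(x\in Q\setminus X_*,\ w\in X_*).\tag{2}$$
The hypothesis of [1] says exactly that $(M^2I,M/\alpha)$ is admissible. Since (2) gives $F\le\operatorname{dist}_A(\cdot,X_*)\le\kappa F$, we may measure accuracy by $F$. Given $z_0\in Q$ and $\varepsilon\in(0,1)$, we seek an *$\varepsilon$-solution*, that is, a point $z\in Q$ with $F(z)\le\varepsilon F(z_0)$.

If an admissible $A$ is known, the method of [1] in the norm $\|\cdot\|_A$ needs about $2\kappa^2\ln(1/\varepsilon)$ calls. **We obtain this rate without knowing $A$.** Fix any initial matrix $G_0\succ0$ and a small $\delta>0$. If the minimizer is unique, one method needs at most
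$$(1+O(\delta))\,2\kappa^2\ln\frac1\varepsilon+O_\delta\big(\kappa^2\ln^3(2\kappa)\,(1+D(G_0,A))\big)$$
calls, simultaneously for all admissible pairs. Here $D$ is the matrix divergence defined in (3) below. If $G_0\preceq A$, it is at most $\ln\det(G_0^{-1}A)$. Thus the cost of finding the norm does not depend on $\varepsilon$, and the dimension does not appear explicitly. For an arbitrary set $X_*$ we obtain the same first term with a larger second term.

Linear convergence under a sharp minimum goes back to Polyak [2] and Goffin [3]. Later work treats quasiconvex functions [4], relaxed sharpness [5, 6], unknown growth parameters [6, 7] and unknown $f^*$ [8]. In these results the rate is governed by a norm fixed in advance. Cutting-plane and space-dilation methods [9, 10] are almost insensitive to the norm, but their bounds require order $n$ calls or more for each digit of accuracy. The superlinear method of [11] is local and needs a semismoothness assumption that (2) does not imply. Preconditioners have been learned from an oracle for quadratic and smooth problems [12, 13, 14]. We know of no earlier bound of the above form for nonsmooth problems, even convex ones.

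Several of our tools are borrowed. The scheme "make progress or improve the metric" and the potential $S$ below were used by Dunagan and Harvey [12] for linear systems. The potential $D$ is that of Byrd and Nocedal [15]. Rescaling by a weighted sum of rank-one matrices comes from conic feasibility algorithms [16, 17], and projecting a fixed centre onto accumulated cuts comes from level methods [18]. The difficulty particular to (2) is that the depth of a cut depends on the unknown $A$. Slow progress may therefore mean either that the steps are too long or that they are too short.

Section 2 contains the method and the main theorem. Section 3 treats arbitrary solution sets and weakly $\beta$-quasiconvex functions. Section 4 removes the knowledge of $\kappa$, gives a corollary on relative accuracy and proves lower bounds. Throughout, we count oracle calls only.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}G$, and put
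$$D(G,A)=\sum_i(\lambda_i-1-\ln\lambda_i),\qquad S(G,A)=\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}\le\sum_i|\ln\lambda_i|.\tag{3}$$
Both summands vanish at $\lambda=1$, and their derivatives are $\frac{\lambda-1}{\lambda}$ and $\frac{\lambda-1}{\lambda(1+\lambda)}$. Hence
$$0\le S\le D,\qquad\text{and}\qquad D\le2\chi S\ \text{ if }\ G\preceq\chi A,\ \chi\ge1.\tag{4}$$

## 2. A method with an adaptive metric for minimizing quasiconvex functions with a sharp minimum

Choose $G_0\succ0$, $\kappa\ge1$, $\delta\in(0,1/10]$ and $\chi\ge1$. The choice $\chi=1$ is always allowed. Put
$$q=\Big(1-\frac1{(1+5\delta)^2\kappa^2}\Big)^{1/2},\qquad \Lambda=\chi\Big(\frac{8\kappa}\delta\Big)^4,\qquad m=\kappa^2\Big(\frac9\delta+21\ln\Lambda\Big),\qquad \eta=\frac\delta{16}.$$

The method works in stages. During a stage, a centre $z\in Q$ with $F(z)>0$ and a matrix $G\succ0$ are fixed. Starting from $x_0=z$, write $F_j=F(x_j)$, $g_j=g(x_j)$ and
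$$\varphi_j(x)=\frac{\langle g_j,x_j-x\rangle}{F_j\|g_j\|_{G^{-1}}},\qquad P_k=\{x\in Q:\ \varphi_j(x)\ge1-\delta\ \text{ for }0\le j<k\}.$$
Let $x_k$ be the point of $P_k$ nearest to $z$ in $\|\cdot\|_G$, and let $\rho_k=\|x_k-z\|_G$. If $P_k$ is empty, put $\rho_k=\infty$. When $G=A$, the set $P_k$ contains $X_*$. For other $G$ it need not.

Suppose that $\rho_k>\Lambda F_0$. Then there are weights $p_j\ge0$ with $\sum_{j<k}p_j=1$ and a vector $y$ such that
$$\sum_{j<k}p_j\varphi_j(x)\le1-\delta+\langle y,x-z\rangle-\Lambda F_0\|y\|_{G^{-1}}\qquad\text{for all }x\in Q.\tag{5}$$
Indeed, let $B=\{x:\|x-z\|_G\le\Lambda F_0\}$. On $Q\cap B$ we have $\min_j\varphi_j<1-\delta$. The minimax theorem gives weights for which $\varphi=\sum p_j\varphi_j\le1-\delta$ on $Q\cap B$. Let $\hat x$ maximize $\varphi$ there. Since $z\in Q\cap\operatorname{int}B$, the gradient of $\varphi$ is the sum of a normal to $Q$ and a normal $y$ to $B$ at $\hat x$. Thus $\varphi(x)\le\varphi(\hat x)+\langle y,x-\hat x\rangle$ on $Q$, and $\langle y,\hat x-z\rangle=\Lambda F_0\|y\|_{G^{-1}}$. This gives (5).

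Write $[y]=yy^{\mathsf T}/\|y\|_{G^{-1}}^2$ for $y\ne0$, and $[0]=0$.

**Algorithm 1.** Start with $z=z_0$ and $G=G_0$, and call the oracle at $z_0$. Repeat stages until $F(z)\le\varepsilon F(z_0)$. In a stage, do the following for $k=1,2,\dots$

1. If $\rho_k>\Lambda F_0$, take $p,y$ from (5) and put $J=\{j:p_j\ge\delta/(4k)\}$. End the stage with
$$G:=G+\eta\Big(\sum_{j\in J}p_j[g_j]-\frac\delta4[y]\Big).$$
2. Call the oracle at $x_k$. If $F_k\le q^kF_0$, end the stage with $z:=x_k$.
3. If $\rho_k\ge(1+\delta)\kappa(F_0+F_k)$, end the stage with $G:=G-\eta\,[G(x_k-z)]$.

The final index $k$ is the *length* of the stage. A stage is *successful* if it ends in step 2.

**Theorem 2.1.** *Let $X_*=\{w\}$. For every $A$ such that $(A,\kappa)$ is admissible, Algorithm 1 finds an $\varepsilon$-solution within*
$$1+\frac{\ln(1/\varepsilon)}{\ln(1/q)}+m\left(1+\frac{128}{\delta^2}\Big(S(G_0,A)+\frac{D(G_0,A)}\chi\Big)\right)\tag{6}$$
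*calls. In particular, for $\delta=1/10$ and $\chi=1$ the number of calls is*
$$O\Big(\kappa^2\ln\frac1\varepsilon+\kappa^2\ln(2\kappa)\,\big(1+D(G_0,A)\big)\Big).\tag{7}$$
*For $\delta=1/10$ and any $\chi\ge1$ with $G_0\preceq\chi A$, the second term of (7) may be replaced by $\kappa^2\ln(2\kappa\chi)(1+S(G_0,A))$. The implied constants are absolute.*

We first prove two lemmas. The first one does not use admissibility.

**Lemma 2.2.** *Let $k_0$ be the least integer with $q^{2k_0}\le\delta$.*

*(a) We have $k_0\le\kappa^2/\delta$. If $x_j$ is defined and $F_j\ge q^jF_0$ for all $j<k_0$, then $\rho_{k_0}\ge(1+\delta)^2\kappa F_0$.*

*(b) Every stage of Algorithm 1 has length $k\le m$. For all $j<k$, we have $F_j\ge\delta F_0$ and $\varphi_j(z)\ge-(1+\delta)^2\kappa/\delta$.*

*Proof.* We have $x_{j+1}\in P_j$ and $\varphi_j(x_{j+1})\ge1-\delta$. The projection inequality gives
$$\rho_{j+1}^2\ge\rho_j^2+\|x_{j+1}-x_j\|_G^2\ge\rho_j^2+(1-\delta)^2F_j^2.\tag{8}$$
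The outer inequality also holds if $P_{j+1}$ is empty.

(a) First, $k_0\le1+\frac94\kappa^2\ln(1/\delta)\le\kappa^2/\delta$. Summing (8), we get
$$\rho_{k_0}^2\ge(1-\delta)^2\frac{1-q^{2k_0}}{1-q^2}F_0^2\ge(1-\delta)^3(1+5\delta)^2\kappa^2F_0^2\ge(1+\delta)^4\kappa^2F_0^2.$$

(b) Put $a_j=\rho_j/((1+\delta)\kappa F_0)$. Suppose the stage does not end at an index $j\ge k_0$. Then $a_j\ge1+\delta$ by (a), and the failure of the test in step 3 gives $F_j>(a_j-1)F_0\ge\delta F_0$. By (8),
$$a_{j+1}^2\ge a_j^2+\frac{(a_j-1)^2}{2\kappa^2}.$$
So once $a_j-1\ge s$, it takes at most $\kappa^2(4/s+7)$ further indices to reach $a_j-1\ge2s$. Apply this with $s=\delta,2\delta,4\delta,\dots$ After $\lceil\log_2(\Lambda/\delta)\rceil\le3\ln\Lambda$ doublings, the test in step 1 holds. The length is therefore at most $k_0+8\kappa^2/\delta+21\kappa^2\ln\Lambda\le m$.

For $j<\min\{k,k_0\}$ we also have $F_j\ge q^jF_0\ge\delta F_0$. Finally, for all $j<k$,
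$$\varphi_j(z)\ge-\rho_j/F_j\ge-(1+\delta)\kappa\,(F_0/F_j+1)\ge-(1+\delta)^2\kappa/\delta.\qquad\square$$

Put $c(y)=\|y\|_{A^{-1}}/\|y\|_{G^{-1}}$ for $y\neq0$, and $c(0)=0$.

**Lemma 2.3.** *Let $G'=G+\sum_i\tau_i[y_i]$, where $y_i\ne0$ and $\tau=\sum_i|\tau_i|\le1/2$. Then $G'\succ0$, and*
$$D(G',A)-D(G,A)\le\sum_i\tau_i\big(c(y_i)^2-1\big)+\tau^2,$$
$$S(G',A)-S(G,A)\le\sum_i\tau_i\,\xi(y_i)+\tau^2,$$
*where the numbers $\xi(y)$ satisfy*
$$\max\Big\{-1,\ 1-\frac{\|G^{-1}y\|_A}{\|y\|_{G^{-1}}}\Big\}\le\xi(y)\le c(y)-1.\tag{9}$$

*Proof.* Put $Y=G^{1/2}A^{-1}G^{1/2}$, and associate with $y$ the unit vector $u=G^{-1/2}y/\|y\|_{G^{-1}}$. Then
$$\langle Yu,u\rangle=c(y)^2,\qquad\langle Y^{-1}u,u\rangle=\|G^{-1}y\|_A^2/\|y\|^2_{G^{-1}}.$$
We have $G'=G^{1/2}(I+E)G^{1/2}$ with $E=\sum\tau_iu_iu_i^{\mathsf T}$ and $\|E\|_F\le\tau\le1/2$. Hence $G'\succ0$ and $-\ln\det(I+E)\le-\operatorname{tr}E+\tau^2$.

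The increment of $D$ equals $\operatorname{tr}(EY)-\ln\det(I+E)$, which proves the first inequality.

Next, $S(G,A)=2\ln\det\frac{G+A}2-\ln\det G-\ln\det A$. By concavity of $\ln\det$, the increment of $S$ is at most
$$2\operatorname{tr}\big(EY(I+Y)^{-1}\big)-\operatorname{tr}E+\tau^2.$$
This is the second inequality, with $\xi(y)=\langle(Y-I)(Y+I)^{-1}u,u\rangle\ge-1$.

Jensen's inequality gives $\xi\le(c^2-1)/(c^2+1)\le c-1$. Replacing $Y$ by $Y^{-1}$ changes the sign of $\xi$, so the same argument gives the remaining bound in (9). $\square$

*Proof of Theorem 2.1.* Put
$$\zeta=\frac{2\kappa^2}{\delta\Lambda},\qquad\omega=\frac{16\zeta^2}{\delta^2},\qquad\Phi(G)=S(G,A)+\omega D(G,A)\ge0.$$
We have $\Lambda^{3/2}\ge(8\kappa/\delta)^6$ and $m\le64\kappa^2\sqrt\Lambda$. It follows that
$$\zeta^2\le\omega\le\frac{\delta^2}{64m}.\tag{10}$$
Also $\omega\le1/\chi$. We claim that every unsuccessful stage decreases $\Phi$ by at least $\delta^2/128$. For both updates, the second-order terms of Lemma 2.3 contribute at most $(1+\omega)(1+\delta/4)^2\eta^2\le2\eta^2$ to the increment of $\Phi$.

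*The stage ends in step 3.* Put $y=G(x_k-z)$, so that $\|y\|_{G^{-1}}=\rho_k$. Since the minimizer is unique,
$$\|G^{-1}y\|_A\le\|x_k-w\|_A+\|z-w\|_A\le\kappa(F_k+F_0)\le\rho_k/(1+\delta).$$
By (9), $\xi(y)\ge\delta/2$ and $c(y)\ge1$. The increment of $\Phi$ is at most $-\eta\delta/2+2\eta^2\le-\delta^2/128$.

*The stage ends in step 1.* Put $c_j=c(g_j)$ and $b=c(y)$. Taking $x=z$ in (5) and using Lemma 2.2(b), we get $\Lambda F_0\|y\|_{G^{-1}}\le2\kappa/\delta$. By (2), $c_j\le\varphi_j(w)$ and $\|w-z\|_A\le\kappa F_0$. Taking $x=w$ in (5) therefore gives
$$\sum_{j<k}p_jc_j\le1-\delta+\kappa F_0\|y\|_{A^{-1}}\le1-\delta+\zeta b.\tag{11}$$
The weights in $J$ sum to at least $1-\delta/4$. By (9) and (11), the first-order term for $S$, divided by $\eta$, is at most
$$\sum_{j\in J}p_j(c_j-1)+\frac\delta4\le-\frac\delta2+\zeta b.$$

The number $b$ may be large, and the second potential compensates for this. Since $p_j\ge\delta/(4m)$ on $J$, inequality (11) gives
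$$\sum_{j\in J}p_jc_j^2\le\frac{4m}\delta\Big(\sum_{j\in J}p_jc_j\Big)^2\le\frac{8m}\delta(1+\zeta^2b^2).$$
By (10), the first-order term for $D$, divided by $\eta$, is at most
$$\sum_{j\in J}p_jc_j^2-\frac\delta4b^2\le\frac{8m}\delta-\frac\delta8b^2.$$
Both estimates remain valid when $y=0$. Add them with weights $1$ and $\omega$, use (10), and maximize over $b$:
$$-\frac\delta2+\zeta b+\frac{8m\omega}\delta-\frac{\omega\delta}8b^2\le-\frac{3\delta}8+\frac{2\zeta^2}{\omega\delta}=-\frac\delta4.$$
The increment of $\Phi$ is thus at most $-\eta\delta/4+2\eta^2=-\delta^2/128$. This proves the claim.

Consequently, there are at most $128\Phi(G_0)/\delta^2$ unsuccessful stages, each using at most $m$ calls. A successful stage of length $k$ uses $k$ calls and multiplies $F(z)$ by at most $q^k$. The successful stages other than the last therefore use at most $\ln(1/\varepsilon)/\ln(1/q)$ calls, and the last uses at most $m$. This proves (6). The other assertions follow from (4) and $1/\ln(1/q)\le2(1+5\delta)^2\kappa^2$. $\square$

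**Example 1.** Let $f(x)=\psi(Cx)$ on $\mathbb R^n$. Suppose that $\psi$ has a unique minimizer and satisfies the hypothesis of [1] with $M=1$ and $\alpha=1/\kappa$. Suppose that the unknown square matrix $C$ has singular values in $[1,\sigma]$, at most $r$ of which exceed $1$. Then $(C^{\mathsf T}C,\kappa)$ is admissible and $D(I,C^{\mathsf T}C)\le2r\ln\sigma$. For bounded $\kappa$ and $\varepsilon\le1/2$, the guarantees are as follows.

| Method | Oracle calls |
|---|---|
| Theorem 4.3 of [1] | $O(\sigma^2\ln(\sigma/\varepsilon))$ |
| Centre of gravity method [9] | $O(n\ln(\sigma/\varepsilon))$ |
| Algorithm 1 with $G_0=I$ | $O(\ln(1/\varepsilon)+r\ln\sigma)$ |

## 3. Quasiconvex and weakly $\beta$-quasiconvex problems with an arbitrary solution set

Uniqueness of the minimizer was needed only to justify step 3. We now replace the rule for changing $G$, and consider two cases.

**Case (W).** For a known $\beta\in(0,1]$, all $x\in Q\setminus X_*$ and all $w\in X_*$,
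$$\beta F(x)\le\langle g(x),x-w\rangle,\qquad\|g(x)\|_{A^{-1}}\le\beta,\qquad\operatorname{dist}_A(x,X_*)\le\kappa F(x).$$
With $A=(M/\beta)^2I$ and $\kappa=M/(\alpha\beta)$, this is the weakly $\beta$-quasiconvex setting of [1, Corollary 3.2]. Put $N_1=0$.

**Case (Q).** The pair $(A,\kappa)$ is admissible, and $\chi^{-1}G_0\preceq A\preceq\chi G_0$ for a known $\chi$. Put $N_1=\lceil3n\ln(4\chi\kappa^2/\delta^2)\rceil$.

**Algorithm 2.** Proceed as in Algorithm 1, with the following stage. For $k=1,2,\dots$, if $k<k_0$ and $P_k\ne\emptyset$, perform step 2. Otherwise end the stage with the update below, where $y=G(x_k-z)$ when $P_k\neq\emptyset$.

- In case (W), if $(1-\delta)\|g_j\|_{G^{-1}}>\beta$ for some $j<k$, set $G:=G+\eta[g_j]$. Otherwise set $G:=G-\eta[y]$.
- In case (Q), form the set
$$K=\{x\in Q:\ \|x-z\|_{G_0}\le\sqrt\chi\,\kappa F_0,\ \ \langle y,x-z\rangle\le(1+\delta)\kappa F_0\rho_k\},$$
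omitting the last constraint if $P_k=\emptyset$. Make at most $N_1$ steps of the centre of gravity method on $K$, within its affine hull. Each step queries the centroid $u$ of the current body and keeps the part where $\langle g(u),u-x\rangle\ge0$. As soon as $F(u)\le\delta^2F_0/(2\kappa)$, stop, choose $j<k$ with $\varphi_j(u)<1-\delta$, and set $G:=G+\eta[g_j]$. If no such $u$ is found and $P_k\ne\emptyset$, set $G:=G-\eta[y]$.

We use Grünbaum's theorem [19]: a hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side.

**Theorem 3.1.** *In both cases, for an arbitrary $X_*$, Algorithm 2 finds an $\varepsilon$-solution within*
$$1+\frac{\ln(1/\varepsilon)}{\ln(1/q)}+\frac{\kappa^2}\delta+\frac{128}{\delta^2}\Big(\frac{\kappa^2}\delta+N_1\Big)D(G_0,A)$$
*calls.*

*Proof.* Consider an unsuccessful stage. We have $F_j\ge q^jF_0\ge\delta F_0$ for $j<k$. If $P_k\ne\emptyset$, then $k=k_0$, so Lemma 2.2(a) and the projection inequality give
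$$\langle y,x-z\rangle\ge\rho_k^2>(1+\delta)\kappa F_0\rho_k\qquad(x\in P_k).\tag{12}$$
Let $w$ be a minimizer nearest to $z$ in $\|\cdot\|_A$. Since $\|w-z\|_A\le\kappa F_0$ and $\|y\|_{G^{-1}}=\rho_k$,
$$\langle y,w-z\rangle>(1+\delta)\kappa F_0\rho_k\quad\Longrightarrow\quad c(y)>1+\delta.\tag{13}$$
We show that the stage either adds $\eta[g_j]$ with $c(g_j)\le1-\delta/2$, or subtracts $\eta[y]$ with $c(y)>1+\delta$.

*Case (W).* If the test holds for $j$, then $c(g_j)\le\beta/\|g_j\|_{G^{-1}}<1-\delta$. Otherwise $\varphi_j(w)\ge\beta/\|g_j\|_{G^{-1}}\ge1-\delta$ for all $j<k$. Then $w\in P_k$, and (12) and (13) apply.

*Case (Q).* The set $K$ contains $z$, and it is disjoint from $P_k$ by (12). Put $\tau=\delta^2F_0/(2\kappa)$.

Suppose a point $u\in K$ with $F(u)\le\tau$ is found. Since $u\notin P_k$, the required index $j$ exists. Take $w'\in X_*$ with $\|u-w'\|_A\le\kappa\tau$. Then
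$$c(g_j)\le\varphi_j(w')\le\varphi_j(u)+c(g_j)\frac{\kappa\tau}{F_j}\le1-\delta+\frac\delta2c(g_j),$$
so $c(g_j)\le1-\delta/2$.

Suppose no such point is found. We claim that $w\notin K$. Otherwise put $\vartheta=\delta^2/(4\chi\kappa^2)$ and $K'=w+\vartheta(K-w)\subset K$. The $A$-diameter of $K$ is at most $2\chi\kappa F_0$, so $K'$ lies within $A$-distance $\tau$ of $w$. For every queried $u$ and every $x\in K'$, condition (2) gives
$$\langle g(u),u-x\rangle\ge(F(u)-\tau)\|g(u)\|_{A^{-1}}>0.$$
Each cut is therefore nontrivial on the affine hull of $K$ and retains $K'$. Grünbaum's theorem gives $\vartheta^n\le(1-1/e)^{N_1}$, which contradicts the choice of $N_1$.

Thus $w\notin K$. But $w\in Q$ and $\|w-z\|_{G_0}\le\sqrt\chi\,\kappa F_0$. Hence the last constraint of $K$ is present and $w$ violates it, so (13) applies.

By Lemma 2.3, every unsuccessful stage changes $D(G,A)$ by at most $-\eta\delta/2+\eta^2\le-\delta^2/128$. It uses at most $k_0+N_1$ calls. Successful stages have length less than $k_0\le\kappa^2/\delta$ and are counted as in Theorem 2.1. $\square$

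## 4. On the universality and optimality of the proposed methods

Algorithm 1 does not need $A$, but it takes $\kappa$ as an input. This input can be removed at almost no cost in the leading term.

**Corollary 4.1.** *Fix $G_0\succ0$ and $\delta\in(0,1/10]$, and let the minimizer be unique. There is a method, using no constant of the problem other than $f^*$, which for every admissible pair $(A,\kappa)$ finds an $\varepsilon$-solution within*
$$(1+3\delta)\frac{\ln(1/\varepsilon)}{\ln(1/q')}+C_\delta\,\kappa^2\ln^3(2\kappa)\big(1+D(G_0,A)\big),\qquad q'=\Big(1-\frac1{(1+7\delta)^2\kappa^2}\Big)^{1/2},$$
*calls. The constant $C_\delta$ depends only on $\delta$.*

*Proof.* For $i\ge1$, take a copy of Algorithm 1 with $\kappa_i=(1+\delta)^{i-1}$ and $\chi=1$. The copies share the centre $z$ and keep separate matrices. Let $m_i$ be the value of $m$ for copy $i$, and let $W_i$ be the total length of its unsuccessful stages so far.

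Keep a clock $T$, initially $1$. Call copy $i$ *eligible* if $W_i+m_i\le\delta T/(2i^2)$. Run one stage of the eligible copy with the least index, and add the length of the stage to $T$. If no copy is eligible, add $1$ to $T$. Repeat. The number of calls never exceeds $T$, each stage has length at most $\delta T$, and $\sum_iW_i\le\delta T$.

Let $l$ be the least index with $\kappa_l\ge\kappa$. The decrease of $\Phi$ in Theorem 2.1 holds for any centre, so copy $l$ has at most $U=256D(G_0,A)/\delta^2$ unsuccessful stages. It is therefore eligible whenever $T\ge T_0:=2l^2m_l(U+1)/\delta$.

The first clock value that reaches $T_0$ is at most $2T_0$. From then on, only copies $i\le l$ run, and their factors $q$ are at most $q'$. At the start of the final stage we thus have
$$T-2T_0-\delta T\le\ln(1/\varepsilon)/\ln(1/q').$$
That stage multiplies $T$ by at most $1+\delta$. It remains to note that $\frac{1+\delta}{1-\delta}\le1+3\delta$, $l=O_\delta(\ln2\kappa)$ and $m_l=O_\delta(\kappa^2\ln2\kappa)$. $\square$

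**Corollary 4.2.** *Let $f^*>0$, let $\gamma_0\|x\|_2\le f(x)\le M\|x\|_2$ on $Q$ with $\gamma_0>0$, and let $z_0$ be the point of $Q$ of least Euclidean norm. For $\gamma\in(0,1)$, take $\varepsilon=\gamma\gamma_0/M$ in Theorem 2.1, Theorem 3.1 or Corollary 4.1. Then the output satisfies $f(z)\le(1+\gamma)f^*$.*

*Proof.* For $w\in X_*$, we have $F(z_0)\le M\|z_0\|_2\le M\|w\|_2\le Mf^*/\gamma_0$. $\square$

This applies to the positively homogeneous problems of [1, Corollaries 3.3 and 4.4]. The coefficient of $\ln(1/\gamma)$ is now determined by the best Euclidean norm.

We next show that neither term of (6) can be substantially reduced in general. Part (a) below is a resisting-oracle bound of the classical kind [9], included for completeness. Part (b) concerns the cost of the unknown norm.

**Proposition 4.3.** *Consider a deterministic method with $Q=\mathbb R^n$, $f^*=0$ and first query $z_0=0$. In each case below, for sufficiently large $n$, there is a convex $f$ with a unique minimizer and an admissible pair $(A,\kappa)$ with the stated properties.*

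*(a) Given $\kappa>1$ and $N$: $A=I$, and the $i$-th query has value at least $(1-\kappa^{-2})^{(i-1)/2}f(0)$ for all $i\le N$.*

*(b) Given an even integer $b$ with $2\le b\le\kappa/3$: $b^{-2}I\preceq A\preceq I$, $S(I,A)\le2b^2\ln b$, and more than $\kappa^2b^2/36$ calls are needed to query a point with $f\le f(0)/2$.*

*Proof.* Fix an integer $H\ge N$ and positive numbers $t_1,\dots,t_H$, and let $n\ge2H$. On receiving the query $x_i$, $i\le N$, choose a unit vector $e_i$ orthogonal to
$$V_i=\operatorname{span}\{x_1,\dots,x_i,e_1,\dots,e_{i-1}\}.$$
At the end, complete $e_1,\dots,e_N$ to an orthonormal system $e_1,\dots,e_H$, with the new vectors orthogonal to all queries. The matrix $A$ is prescribed in this system and is the identity on its orthogonal complement. Put
$$w_i=\sum_{j\ge i}t_je_j,\qquad w=w_1,\qquad h(x)=\|x-w\|_A/\kappa.$$
The restriction of $h$ to $V_i$ does not depend on the choice of $e_i,\dots,e_H$. With $\Pi_i$ the orthogonal projector onto $V_i$, define
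$$g_i=\Pi_i\nabla h(x_i)+\mu_ie_i,\qquad\mu_i=\langle\nabla h(x_i),w_i\rangle/t_i.$$
For $x\in V_i$ we have
$$\langle g_i,x-w\rangle=\langle\nabla h(x_i),x-w\rangle\le h(x),$$
with equality at $x_i$. This equality determines $\mu_i$ from the restriction of $h$ to $V_i$. Hence $g_i$ and $\langle g_i,w\rangle$ do not depend on later choices.

Let $f(x)=\max\{h(x),\max_{i\le N}\langle g_i,x-w\rangle\}$. Then $f(x_k)=\max_{i\le k}\langle g_i,x_k-w\rangle$, and the oracle can answer with this value and a maximizing $g_i$. We have $f\ge h$, $f(w)=0$ and $f(0)=h(0)$. By convexity, $(A,\kappa)$ is admissible provided that $\|g_i\|_{A^{-1}}\le1$ for all $i$.

(a) Take $A=I$, $H=N+1$, $t_i=(1-\kappa^{-2})^{(i-1)/2}$ for $i\le N$, and $t_H=\kappa(1-\kappa^{-2})^{N/2}$. Then $\|w_i\|_2=\kappa t_i$ for $i\le N$. Hence $|\mu_i|\le\kappa\|(I-\Pi_i)\nabla h(x_i)\|_2$, and $\|g_i\|_2\le\kappa\|\nabla h(x_i)\|_2=1$. Moreover $f(x_i)\ge\|w_i\|_2/\kappa=t_i$ and $f(0)=1$.

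(b) Take $s=\lfloor\kappa^2/9\rfloor\ge b^2$, $H=b^2s$, $N=H/2$ and all $t_i=1$. Split the $e_i$ into $b^2$ consecutive blocks of size $s$. Let $A$ have eigenvalue $b^{-2}$ on the sum of each block, and eigenvalue $1$ on the orthogonal complement of these sums. Then $S(I,A)\le2b^2\ln b$ by (3). Also
$$\|w_i\|_A^2\le2s,\qquad\|e_i\|^2_{A^{-1}}\le1+b^2/s\le2,\qquad\|\nabla h\|_2\le\|\nabla h\|_{A^{-1}}=1/\kappa.$$
Thus $\|g_i\|_{A^{-1}}\le(b+2\sqrt s)/\kappa\le1$. The first $N\ge\kappa^2b^2/36$ queries are orthogonal to the last half of the blocks, so their values are at least $h(0)/\sqrt2$. $\square$

On the problems in (b), halving the gap takes at least $\kappa^2S(I,A)/(72\ln b)$ calls. Algorithm 1 with $G_0=I$ and $\chi=b^2$ takes $O(\kappa^2\ln\kappa\cdot S(I,A))$ calls. The two bounds differ only by logarithmic factors in $\kappa$.

## 5. Conclusion

Under the hypotheses of [1, Theorem 4.3], the ratio $M/\alpha$ in the linear rate can be replaced by its value in any other Euclidean norm, up to a factor arbitrarily close to one. That norm need not be known. The additional number of calls does not depend on the accuracy. The resulting rate cannot be improved by deterministic methods in high dimension, even if the norm is revealed.

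An iteration is more expensive than in [1], since it stores a matrix and projects onto $Q$ intersected with half-spaces. The additional term has no explicit dependence on the dimension for quasiconvex problems with a unique minimizer and for weakly $\beta$-quasiconvex problems with any solution set. For quasiconvex problems with an arbitrary solution set it contains a factor $n$, and we do not know whether this factor can be removed.
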